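# Sharp regret bounds for reward function distances with independent agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance between reward functions should predict the regret caused by optimizing one reward in place of the other. Jenner, Skalse and Gleave proved that EPIC-like distances bound this regret from above. Matching lower bounds have since been found, but they assume a finite MDP and a convex set of occupancy measures. Convexity generally fails when several agents, or several action heads of one policy, randomize independently. We prove a two-sided regret bound for such policy classes. For $k$ agents, with arbitrary state spaces and observations, an EPIC-like distance determines worst-case regret up to a factor $2^{k-1}+3$, and no symmetric function can guarantee a factor below $2^{k-1}$. For stationary factorized policies with $k\ge2$, the optimal factor has order $2^k/(1-\gamma)$. For rewards that couple at most $r\ge 2$ agents at a time, the worst-case factor of our distance is $2^{\Theta(r)}\cdot\Theta(k)$.

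## 1 Introduction

A learned reward function is rarely exactly right, so we need to know what its errors can cost. Reward distances answer this through *regret bounds*. The main theorem of Jenner et al. [3] concerns a change of policy that looks like an improvement under a proxy $R_2$. It bounds the loss under the true reward $R_1$ by a multiple of $d(R_1,R_2)$, for every EPIC-like distance $d$.

To compare reward models, we also need the converse: a large distance should mean that some available change of policy does harm. Existing converses [7, 5] construct this change using the convexity of the set of occupancy measures. A team of independent agents lacks this property, because mixing two joint policies requires a shared coin. The same is true of a single policy that samples each action coordinate separately.

Our contribution is a two-sided regret bound for these policy classes, with constants that do not depend on the dynamics or on the number of states and actions. We find the exact constant for general teams and for stationary factorized policies. We also show that local interactions reduce the dependence on the number of agents from exponential to linear. The single-agent case implies the regret bounds of [3], [7] and [5] recalled in section 2.

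**Related work** EPIC [2] and DARD [9] led to the framework of [3]. Skalse et al. [7] proved the first two-sided bound, for STARC metrics, and proposed the multi-agent case as future work. The closest result to ours is the exact formula of Li et al. [5] for convex occupancy sets. We take our upper bound and the quantity $B_\zeta$ from them. What is new here is the converse for $k\ge2$ and its optimality.

There are two qualitative precedents. Fishburn [1] showed that a multilinear utility on independent mixed strategies is determined by its ordering, up to a positive affine map. Our bound for teams is a sharp stability version of this statement. Skalse et al. [8] showed that non-trivial unhackable rewards are equivalent on any policy class containing an open set. Factorized policies generally contain no such set.

## 2 Background

**Regret** Rewards are bounded measurable functions of transitions, and $\gamma\in(0,1)$ is the discount. We write $J_R(\pi)$ for the expected return, and $J_i$ for $J_{R_i}$. Fix a policy class $\Pi$ and a tolerance $\zeta\ge0$. Define

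$$n_\Pi(R)=\sup_{\pi\in\Pi}J_R(\pi)-\inf_{\pi\in\Pi}J_R(\pi),$$

$$\mathrm{Reg}_\zeta(R_1,R_2)=\sup\{J_1(\pi_1)-J_1(\pi_2):\ \pi_1,\pi_2\in\Pi,\ J_2(\pi_2)\ge J_2(\pi_1)-\zeta\},$$

$$B_\zeta(R_1,R_2)=\inf_{t\ge0}\{t\zeta+n_\Pi(R_1-tR_2)\}.$$

A reward is *non-trivial* if $n_\Pi(R)>0$. For non-trivial rewards, the normalized regret is $\rho(R_1,R_2)=\mathrm{Reg}_0(R_1,R_2)/n_\Pi(R_1)$. The *distortion* of a symmetric function $d$ is the infimum of $U/L$ over constants $L,U>0$ such that $L\,d\le\rho\le U\,d$ on all non-trivial pairs.

**Existing regret bounds** An EPIC-like distance has the form $d(R_1,R_2)=m(s(R_1),s(R_2))$, where $s(R)=c(R)/n(c(R))$. Here $c$ selects a representative of each class of equivalent rewards, $n$ is a normalization, and $m$ dominates a multiple of a norm. Three results are known for finite MDPs.

- Jenner et al. [3, Theorem 1] prove $\mathrm{Reg}_0\le K_d\,n(R_1)\,d(R_1,R_2)$. They assume that the returns of equivalent rewards differ by a constant, and that $n(c(R))\le K_n n(R)$.
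- Skalse et al. [7] prove that every STARC metric has finite distortion when $\Pi$ consists of all stationary policies. Their constants depend on the environment.
- Li et al. [5, Theorem 4] prove $\mathrm{Reg}_\zeta=B_\zeta$ in finite-horizon MDPs when the occupancy measures of $\Pi$ form a compact convex set. For the full policy class, they also show that taking both $n$ and $m$ to be the range of returns gives distortion at most 2.

## 3 Limitations of existing regret bounds

A distance designed for all policies can misjudge a smaller class. Suppose an agent must guess a hidden fair coin, and $R$ rewards a correct guess. Then $R$ gives all available policies the same return, although it is non-trivial in the underlying MDP. Adding a large multiple of $R$ to two opposite non-trivial rewards drives their STARC distance to zero, while $\rho$ remains 1.

The quantity $B_\zeta$ does adapt to the class, but without convexity it is no longer exact. In fig. 1, it exceeds the regret by a factor $2^{k-1}$.

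| Joint action | all play 0 | disagreement | all play 1 |
|---|---|---|---|
| $R_1$ | 0 | 0 | 1 |
| $R_2$ | −1 | 0 | 1 |

*Figure 1: A one-step game with $k\ge2$ agents and binary actions. With a shared coin, the worst-case regret is $B_0=1/2$. With independent agents, it is $2^{-k}$ (appendix C).*

For some non-convex classes, no distance works. Let two agents independently play 1 with probability $p$ and 0 otherwise, where both must use the same $p$. Take $R_1=(a_1-\delta)(a_2-\delta)$ and $R_2=a_1$, with $0<\delta<1/2$. Then $J_1=(p-\delta)^2$ and $J_2=p$, so

$$\rho(R_1,R_2)=\frac{\delta^2}{(1-\delta)^2},\qquad \rho(R_2,R_1)\ge2\delta.$$

Letting $\delta\to0$ shows that every symmetric function has infinite distortion. A converse therefore needs some structure on $\Pi$.

## 4 Generalized framework: distances for teams

Our first class allows each agent to mix its own policies.

**Definition 1.** A product $\Pi=\Pi_1\times\dots\times\Pi_k$ is a *team class* if, for every $i$, all $u_i,w_i\in\Pi_i$ and every $p\in[0,1]$, some $z_i\in\Pi_i$ satisfies

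$$J_R(z_i,\pi_{-i})=(1-p)J_R(u_i,\pi_{-i})+pJ_R(w_i,\pi_{-i})$$

for all rewards $R$ and all policies $\pi_{-i}$ of the other agents.

This holds whenever each agent can toss a private coin before the episode and remember the result. It places no finiteness condition on states, actions or observations. Appendix A gives further examples. Stationary policies cannot remember a coin, so we treat them separately.

**Definition 2.** In a finite MDP with $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_k$, the *factorized class* consists of the stationary policies $\pi(a\mid s)=\prod_i\pi_i(a_i\mid s)$.

For $k=1$, this is the setting of [3] and [7]. Next, we describe rewards that couple only a few agents at a time.

**Definition 3.** A reward $R$ is *$r$-local* on a team class if $J_R$ is a sum of functions, each depending on the policies of at most $r$ agents.

Finally, we call two rewards *$\Pi$-equivalent* if their returns differ by a constant on $\Pi$.

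**Definition 4.** Let $c$ be a canonicalization for $\Pi$-equivalence. Put $s(R)=c(R)/n_\Pi(R)$ for non-trivial $R$, and $s(R)=0$ otherwise. The *range distance* is

$$d_\Pi(R_1,R_2)=n_\Pi(s(R_1)-s(R_2)).$$

This is a pseudometric, and it does not depend on the choice of $c$. For the full policy class it is the STARC metric studied in [5], and a close relative of the distance CORD in [3].

## 5 Regret Bound

Our main result bounds regret from both sides in each of these settings.

**Theorem 1.** *There is an absolute constant $C$ for which the following holds. Consider any of these settings:*

- *(a) $\Pi$ is a team class, and $K=2^{k-1}$.*
- *(b) $\Pi$ is a factorized class, and $K=1+\dfrac{2^{k-1}-1}{1-\gamma}$.*
- *(c) $\Pi$ is a team class, the rewards are $r$-local with $r\ge1$, and $K=C^rk$.*

*Then for all rewards $R_1,R_2$ and all $\zeta\ge0$,*

$$\frac1K\,B_\zeta(R_1,R_2)\le\mathrm{Reg}_\zeta(R_1,R_2)\le B_\zeta(R_1,R_2).\tag{1}$$

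*Moreover,*

$$\frac1{2K}\,n_\Pi(R_1)\,d_\Pi(R_1,R_2)\le\mathrm{Reg}_0(R_1,R_2)\le n_\Pi(R_1)\,d_\Pi(R_1,R_2).\tag{2}$$

*In setting (a), the factor $2K$ in (2) can also be replaced by $K+3$.*

The proof is in appendix B. For $k=1$, setting (a) has $K=1$ and gives the formula of [5]. The other two earlier results follow in a stronger form, as we show in appendix D.

**Corollary 1.** *In a finite MDP, $B_0$ is at most the upper bound of [3, Theorem 1], for every distance covered by that theorem. Every STARC metric with constants $L,U$ on the full policy class has constants $L/K,U$ on the factorized class, with $K$ as in (b).*

## 6 How to pick a distance

One could hope to avoid the dependence on $k$ with another canonicalization, or with a distance that is not EPIC-like. The next theorem rules this out.

**Theorem 2.** *Let $k\ge2$ and $\gamma\in(0,1)$.*

1. *In each of settings (a) and (b), there is a two-state environment with rewards satisfying $B_0=K\cdot\mathrm{Reg}_0>0$. In this environment, every symmetric function has distortion at least $K$.*
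2. *There is an absolute constant $\kappa>0$ with the following property. For $2\le r\le k$, consider $r$-local rewards in the one-step game with binary actions. Any constant valid in (1), and the distortion of $d_\Pi$, are at least $\kappa\,2^{\kappa r}k$. Every symmetric function has distortion at least $k^{1-1/r}/(4r^2)$.*

The proof is in appendix C. Thus the constants in (1) are exact in settings (a) and (b). The worst-case distortion of the range distance is optimal up to an additive 3 for teams, and up to a factor 2 for factorized policies. Long horizons cost nothing for a single stationary agent or for a team with memory. Two stationary agents already incur a factor of order $1/(1-\gamma)$.

In setting (b), computing $d_\Pi$ takes six ordinary MDP solves, since deterministic policies are factorized. In settings (a) and (c) it requires optimizing over the team class, and we make no efficiency claim.

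## 7 Conclusion

We have extended the regret bound for EPIC-like distances to a two-sided bound for independently randomizing agents, and determined how tight such a bound can be. Two gaps remain for local rewards. We have not found the base of the exponential in $r$. For fixed $r$, the best distortion among all pseudometrics lies between the orders $k^{1-1/r}$ and $k$, while that of the range distance has order exactly $k$.

## A Examples

**Decentralized POMDPs** Let each agent choose actions as a measurable function of its own history and a private random seed. These policies form a team class. In finite games with perfect recall, they are equivalent to the usual behavioural policies [4].

**Memoryless policies** In a POMDP with horizon $H$, let a single agent use a separate stochastic map from observations to actions at each step. The return is affine in each map, so this is a team class with $k=H$.

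**Shared randomness** Agents that share a seed count as one agent in Definition 1. Sharing seeds does not change $n_\Pi$ or $B_\zeta$. Theorem 1 therefore implies that giving a team a common seed increases its worst-case regret by a factor of at most $K$.

**Local rewards** Suppose each agent has its own dynamics and observations, and the reward is a sum of terms involving at most $r$ agents each. This is the structure of networked distributed POMDPs [6], and such rewards are $r$-local. An agent may appear in any number of terms.

## B Regret Bound Proofs

Write $f=J_1$ and $g=J_2$. For $Y\subseteq\Pi$, let $\|h\|_Y=\sup_Yh-\inf_Yh$, and omit the subscript when $Y=\Pi$. We will repeatedly use that

$$g(x)=g(y)\implies|f(x)-f(y)|\le\mathrm{Reg}_0.\tag{3}$$

We begin by reducing to finitely many policies. Put $B^Y=\inf_{t\ge0}\{t\zeta+\|f-tg\|_Y\}$, which is nondecreasing in $Y$.

**Lemma 1.** *If $g$ is not constant, then $B_\zeta$ is the supremum of $B^Y$ over finite $Y\subseteq\Pi$.*

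*Proof.* Clearly $B^Y\le B_\zeta$. Fix $b<B_\zeta$. The sets $\{t\ge0:t\zeta+\|f-tg\|_Y\le b\}$ are closed, shrink as $Y$ grows, and have empty intersection. They are compact once $g$ is non-constant on $Y$. Hence one of them is empty, and that $Y$ has $B^Y\ge b$. □

The next lemma is a version of Chebyshev's alternation argument.

**Lemma 2.** *Let $Y$ be finite, with $g$ non-constant on $Y$. Let $t$ attain $B^Y$, put $h=f-tg$, and let $Y^+$ and $Y^-$ be the sets of maximizers and minimizers of $h$ on $Y$. Then either $\mathrm{Reg}_\zeta\ge B^Y$, or there are a sign $\sigma$ and policies $u,w\in Y^\sigma$, $v\in Y^{-\sigma}$ such that*

$$g(u)\le g(v)+\sigma\zeta\le g(w).$$

*In the second case, every $z\in\Pi$ with $g(z)=g(v)+\sigma\zeta$ satisfies*

$$\mathrm{Reg}_\zeta\ge t\zeta+\sigma(h(z)-h(v)).\tag{4}$$

*Proof.* The function being minimized is

$$t\mapsto\max_{x,y\in Y}\,[f(x)-f(y)+t(\zeta+g(y)-g(x))].$$

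At the minimizer, the pairs attaining the maximum are those in $Y^+\times Y^-$. The right derivative is nonnegative, so one such pair has $g(x)\le g(y)+\zeta$. If $t=0$, this pair shows $\mathrm{Reg}_\zeta\ge B^Y$.

If $t>0$, the left derivative is nonpositive, so some such pair has $g(x)\ge g(y)+\zeta$. The intervals spanned by $g(Y^+)$ and $g(Y^-)+\zeta$ therefore meet. One of them contains an endpoint of the other, which gives $\sigma,u,v,w$.

Finally, $|g(z)-g(v)|=\zeta$ implies $\mathrm{Reg}_\zeta\ge\sigma(f(z)-f(v))$. Substituting $f=h+tg$ gives (4). □

### B.1 Mixing Without a Shared Coin

In a team class, a *box* is a product of finite subsets of the $\Pi_i$. Every finite set of policies lies in a box. A *hybrid* of $u$ and $w$ is a policy in which each agent $i$ uses $u_i$ or $w_i$. A box containing $u$ and $w$ contains all their hybrids.

For $x\in[0,1]^k$, let agent $i$ mix $u_i$ and $w_i$, with weight $x_i$ on $w_i$. We call the resulting policies the *cube spanned by $u,w$*. Applying Definition 1 to each agent shows that the return at $x$ is the average return of the hybrids under the corresponding product distribution. In particular, it is a multi-affine polynomial in $x$.

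**Lemma 3.** *Let $Y$ be a box in setting (a), or the set of deterministic stationary policies in setting (b). Suppose that $u,w\in Y$ maximize $J_R$ on $Y$, and that $g(u)\le\ell\le g(w)$. Then some $z\in\Pi$ satisfies*

$$g(z)=\ell,\qquad J_R(z)\ge\min_YJ_R+\|J_R\|_Y/K.$$

*Proof.* In setting (a), the intermediate value theorem gives a point $z=(p,\dots,p)$ of the cube with $g(z)=\ell$. The hybrids $u,w$ together have weight at least $p^k+(1-p)^k\ge2^{1-k}$. Every other hybrid has return at least $\min_YJ_R$, which proves the claim.

In setting (b), $u$ and $w$ are optimal for $R$ among all policies. A deterministic policy is optimal exactly when it is greedy for $Q_R^\star$ at each state that it visits with positive probability. Changing actions at unvisited states affects no return, so we may assume that $u,w$ are greedy everywhere.

Now change $u$ into $w$ one state at a time. All intermediate policies are optimal for $R$, and two consecutive ones have $g$-values on either side of $\ell$. We may thus assume that $u,w$ agree outside a single state $s^*$.

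For a distribution $\nu$ on $\mathcal A$, let $\pi^\nu$ play $\nu$ at $s^*$ and follow $u$ elsewhere. After playing $a$ at $s^*$, let $T\in\{1,2,\dots,\infty\}$ be the return time to $s^*$. Put $e_a=1-\mathbb E[\gamma^T]\in[1-\gamma,1]$. For any reward, let $b_a$ be the expected discounted reward collected before this return. Then $V=V^{\pi^\nu}(s^*)$ satisfies $V=\sum_a\nu(a)(b_a+(1-e_a)V)$, so

$$V=\sum_a\lambda_a\frac{b_a}{e_a},\qquad\lambda_a=\frac{\nu(a)e_a}{\sum_{a'}\nu(a')e_{a'}}.$$

Here $b_a/e_a$ is the value at $s^*$ of the deterministic policy $\pi^a$. The trajectory up to the first visit to $s^*$ does not depend on $\nu$. Hence $J(\pi^\nu)=\sum_a\lambda_aJ(\pi^a)$ for every reward.

Let $\nu_p$ be the product distribution in which coordinate $i$ is $w_i(s^*)$ with probability $p$, and $u_i(s^*)$ otherwise. By continuity, some $z=\pi^{\nu_p}$ has $g(z)=\ell$. The actions $u(s^*),w(s^*)$ have total probability at least $\alpha=2^{1-k}$. Their total $\lambda$-weight is therefore at least

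$$\frac{(1-\gamma)\alpha}{(1-\gamma)\alpha+1-\alpha}=\frac1K.$$

Since every $\pi^a$ lies in $Y$, the claim follows. □

### B.2 Local Rewards

If both rewards are $r$-local, then $f$ and $g$ have degree at most $r$ on every cube. Indeed, their mixed differences in any $r+1$ distinct coordinates vanish.

In this subsection, $X\lesssim X'$ means $X\le C_0^rX'$ for an absolute constant $C_0$, which may change between uses. We write $|P|_1$ for the sum of the absolute values of the coefficients of a polynomial. This norm is submultiplicative, and differentiation increases it by a factor of at most $\deg P$.

We need two standard estimates. The second is a simple form of Cartan's minimum modulus bound.

**Lemma 4.**

1. *If $P$ has degree at most $4r$ in $j\in\{1,2\}$ variables, then $|P|_1\lesssim\int_{[-1/2,1/2]^j}|P|$.*
2. *Suppose that $P$ is univariate of degree at most $r$, and that $|P(p_0)|\ge1/2$ for some $p_0\in[-1,1]$. Then $|P|\ge\frac12(8e)^{-r}$ on some complex circle $|z|=\varrho$ with $\varrho\in[1,2]$.*

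*Proof.* For the first claim, expand $P$ in products of the Legendre polynomials $L_i(2p)$. On $[-1/2,1/2]$ these are orthogonal, are bounded by 1, and have squared $L^2$ norm $1/(2i+1)$. There are at most $(4r+1)^2$ expansion coefficients, each at most $(8r+1)^2\int|P|$ in absolute value. The three-term recurrence gives $|L_i(2p)|_1\le5^i$, and the claim follows.

For the second, write $P(z)/P(p_0)=\prod_i(z-z_i)/(p_0-z_i)$, where the $z_i$ are the roots. On $|z|=\varrho$, a factor has modulus at least $1/4$ if $|z_i|\ge3$. Otherwise its modulus is at least $|\varrho-|z_i||/4$. For every real $b$,

$$\int_1^2\log|\varrho-b|\,d\varrho\ge-\log(2e).$$

Averaging the logarithm of the product of these lower bounds over $\varrho\in[1,2]$ gives a suitable radius. □

The main step is the following lemma. It is motivated by a classical observation: if $g$ and $\phi(g)$ are both harmonic, then $\phi''(g)|\nabla g|^2=0$. Multi-affine polynomials are harmonic, and we need a version of this observation that tolerates errors and assumes no regularity of $\phi$.

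**Lemma 5.** *Let $f,g$ be multi-affine polynomials of degree at most $r$ on $[-1,1]^k$. Suppose that $|f(x)-f(y)|\le\varepsilon$ whenever $g(x)=g(y)$. Then some real $\lambda$ satisfies $\|f-\lambda g\|_{[-1,1]^k}\lesssim k\varepsilon$.*

*Proof.* If $g$ is constant, take $\lambda=0$. Otherwise, shift and rescale $g$ to have range $[0,1]$. Its minimum and maximum are attained at vertices. Fix the coordinates where two such vertices agree, and flip the others as needed. This gives a face of dimension $j\le k$ on which $g(-\mathbf 1)=0$ and $g(\mathbf 1)=1$.

On this face, put $F(p)=f(p\mathbf 1)$ and $G(p)=g(p\mathbf 1)$. Every value of $g$ on the original cube is a value of $G$. For each $\lambda$, it follows that

$$\|f-\lambda g\|_{[-1,1]^k}\le\|F-\lambda G\|_{[-1,1]}+2\varepsilon.\tag{5}$$

*Step 1: the Jacobian is small.* For $\xi\in\{\pm1\}^j$, consider the map

$$\Psi(p,q)=\big(f(p\mathbf 1+q\xi),\ g(p\mathbf 1+q\xi)\big),\qquad(p,q)\in[-\tfrac12,\tfrac12]^2,$$

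and let $W$ be its Jacobian determinant. The second coordinate of $\Psi$ lies in $[0,1]$. When it is fixed, the first varies by at most $\varepsilon$. The image of $\Psi$ thus has area at most $\varepsilon$.

Bézout's inequality says that two polynomial equations of degree at most $r$ in two variables have at most $r^2$ isolated complex solutions. So each point has at most $r^2$ preimages with $W\ne0$. The area formula expresses $\int|W|$ as the integral of this number of preimages, giving $\int|W|\le r^2\varepsilon$. By Lemma 4, uniformly in $\xi$,

$$|W|_1\lesssim\varepsilon,\qquad|g(p\mathbf 1+q\xi)|_1\lesssim1.\tag{6}$$

*Step 2: averaging over $\xi$.* Expand in powers of $q$, with coefficients that are polynomials in $p$:

$$f(p\mathbf 1+q\xi)=F+qF_1+q^2F_2+\cdots,\qquad g(p\mathbf 1+q\xi)=G+qG_1+q^2G_2+\cdots.$$

Then $W=W_0+qW_1+\cdots$, where

$$W_0=F'G_1-F_1G',\qquad W_1=F_1'G_1-F_1G_1'+2F'G_2-2F_2G'.$$

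Let $\xi$ be uniformly random. By multi-affinity, $F_2$ and $G_2$ are linear combinations of products $\xi_a\xi_b$ with $a\ne b$, so they have mean zero. Therefore $\mathbb EW_1=\mathbb E[F_1'G_1-F_1G_1']$.

Put $D=F''G'-F'G''$. Direct expansion gives

$$W_0'G'G_1-W_0(G'G_1)'=DG_1^2-(G')^2(F_1'G_1-F_1G_1').$$

Taking expectations, we obtain

$$D\cdot\mathbb EG_1^2=\mathbb E\big[W_0'G'G_1-W_0(G'G_1)'\big]+(G')^2\,\mathbb EW_1.$$

By (6), the right side has absolute value $\lesssim\varepsilon$ on $[-1,1]$. On this interval, Cauchy–Schwarz gives

$$\mathbb EG_1^2=\sum_{a=1}^j(\partial_ag(p\mathbf 1))^2\ge(G')^2/k.$$

We conclude that $|(G')^2D|\lesssim k\varepsilon$ on $[-1,1]$.

*Step 3: integrating.* The polynomial $(G')^2D$ has degree at most $4r$. By the first part of Lemma 4, the bound $|(G')^2D|\lesssim k\varepsilon$ extends to the complex disc of radius 2.

The mean value theorem gives $G'(p_0)=1/2$ for some $p_0\in[-1,1]$. Choose a circle $|z|=\varrho$ by applying the second part of Lemma 4 to $G'$. On this circle,

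$$\left|\left(\frac{F'}{G'}\right)'\right|=\frac{|(G')^2D|}{|G'|^4}\lesssim k\varepsilon.$$

Set $\lambda=F'(\varrho)/G'(\varrho)$, which is real. Integrating along the circle and multiplying by $|G'|\lesssim1$ gives $|F'-\lambda G'|\lesssim k\varepsilon$ there. The maximum principle gives the same bound on $[-1,1]$. Integrating once more and using (5) completes the proof. □

### B.3 The Cost of Normalization

The range distance rescales each reward separately, whereas $B_0$ uses the best relative scale. For teams, we now show that this adds at most 3 to the constant. Write $\beta_j(q)=\binom kjq^j(1-q)^{k-j}$.

**Lemma 6.** *For $k\ge3$, $0<j<k$ and $q\in[0,1]$, we have $\frac12(\beta_0(q)+\beta_k(q))+\beta_j(q)\ge2^{1-k}$.*

*Proof.* By symmetry, assume $q=(1-y)/2$ with $y\in[0,1]$. Then $\beta_j(q)\ge kq^{k-1}(1-q)$, so it suffices to show

$$T:=\tfrac12\big[(1+y)^k+(1-y)^k\big]+k(1+y)(1-y)^{k-1}\ge2.$$

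For $k=3$, we have $T\ge1+3y^2+3(1-y)^2\ge5/2$.

Let $k\ge4$. Since $T\ge1+\binom k2y^2$, we may assume $(k-1)y^2<2/k$. Drop the term $(1-y)^k$, and apply the AM–GM and Bernoulli inequalities:

$$T\ge\sqrt{2k(1-y^2)^{k-1}}\ge\sqrt{2k-4}\ge2.\qquad\square$$

**Lemma 7.** *For non-trivial rewards on a team class with $k\ge3$, we have $d_\Pi\le(2^{k-1}+3)\rho$.*

*Proof.* Take a box $Y$ on which $f,g$ are non-constant. Shift and rescale both to have minimum 0 and maximum 1 on $Y$. Let $\varepsilon$ be $\mathrm{Reg}_0$ in these units, still computed over all of $\Pi$.

Let $u$ minimize and $w$ maximize $g$ on $Y$. The definition of regret gives $f(u)\le\varepsilon$ and $f(w)\ge1-\varepsilon$. So $t=f(w)-f(u)$ lies in $[1-2\varepsilon,1]$.

Put $h=f-f(u)-tg$, which vanishes at $u$ and $w$. Let $h_+=\max_Yh$ and $h_-=-\min_Yh$. Then

$$\|f-g\|_Y\le h_++h_-+2\varepsilon.\tag{7}$$

On the diagonal of the cube spanned by $u,w$, the function $h$ equals $H(p)=\sum_jb_j\beta_j(p)$. Each $b_j$ is an average of values at hybrids, so $b_j\in[-h_-,h_+]$ and $b_0=b_k=0$. On this diagonal, $g$ takes every value in $[0,1]$. By (3), every value of $h$ on $Y$ is therefore within $\varepsilon$ of a value of $H$.

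These properties are preserved by negating $h$, so we may assume $h_-\ge h_+$. Choose $q$ such that

$$\varepsilon\ge H(q)+h_-=\sum_j(b_j+h_-)\beta_j(q).$$

All summands are nonnegative, and those with $j=0,k$ give $h_-\le2^{k-1}\varepsilon$. If $h_+\le\varepsilon$, it follows that $h_++h_-\le(2^{k-1}+1)\varepsilon$.

Otherwise, $\max H\ge h_+-\varepsilon>0$, so some $0<j<k$ has $b_j\ge h_+-\varepsilon$. Keep this summand too. Using $h_-\ge\frac12(h_++h_--\varepsilon)$ and Lemma 6, we get

$$\varepsilon\ge\Big[\tfrac12(\beta_0(q)+\beta_k(q))+\beta_j(q)\Big](h_++h_--\varepsilon)\ge2^{1-k}(h_++h_--\varepsilon).$$

In both cases, (7) gives $\|f-g\|_Y\le(2^{k-1}+3)\varepsilon$.

To finish, fix any two policies. Apply this inequality to boxes containing them on which the ranges of the original $f,g$ tend to $n_\Pi(R_1),n_\Pi(R_2)$. Pass to the limit, and then take the supremum over the two policies. □

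### B.4 Full Regret Bound

*Proof of Theorem 1.* If $g(y)\ge g(x)-\zeta$ and $t\ge0$, then $f(x)-f(y)\le\|f-tg\|+t\zeta$. This is the upper bound in (1). If $g$ is constant, then $\mathrm{Reg}_\zeta=B_\zeta=\|f\|$, so assume that it is not.

In settings (a) and (c), let $Y$ be any box on which $g$ is non-constant. In setting (b), let $Y$ be the set of deterministic stationary policies. Every reward attains its extreme returns on that set, so $B^Y=B_\zeta$. With Lemma 1, it suffices in all three settings to prove $B^Y\le K\,\mathrm{Reg}_\zeta$.

Apply Lemma 2. Its first alternative gives the claim, so take $t,h,\sigma,u,v,w$ from the second. Put $\ell=g(v)+\sigma\zeta$.

In settings (a) and (b), apply Lemma 3 to $R=\sigma(R_1-tR_2)$. It gives $z$ with $g(z)=\ell$ and $\sigma(h(z)-h(v))\ge\|h\|_Y/K$. By (4),

$$\mathrm{Reg}_\zeta\ge t\zeta+\|h\|_Y/K\ge B^Y/K.$$

In setting (c), apply Lemma 5 to the cube spanned by $u,w$. By (3), we may take $\varepsilon=\mathrm{Reg}_0\le\mathrm{Reg}_\zeta$. So some $f-\lambda g$ has range at most $\Delta=C_0^rk\,\mathrm{Reg}_\zeta$ on this cube.

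Choose $z$ in the cube with $g(z)=\ell$, and write $\ell=(1-\theta)g(u)+\theta g(w)$ with $\theta\in[0,1]$. Since $h=(f-\lambda g)+(\lambda-t)g$,

$$|h(z)-(1-\theta)h(u)-\theta h(w)|\le\Delta.$$

Thus $\sigma(h(z)-h(v))\ge\|h\|_Y-\Delta$, and (4) gives $B^Y\le(1+C_0^rk)\mathrm{Reg}_\zeta$. Taking $C=C_0+1$ proves (1).

For (2), there is nothing to prove if $R_1$ is trivial. If only $R_2$ is trivial, then $d_\Pi=1$ and $\mathrm{Reg}_0=n_\Pi(R_1)$. Otherwise, scale so that $\|f\|=\|g\|=1$. For $t\ge0$, we have $|1-t|\le\|f-tg\|$, and hence $\|f-g\|\le2\|f-tg\|$. This gives $B_0\le d_\Pi\le2B_0$, so (2) follows from (1).

The improvement in setting (a) is Lemma 7 when $k\ge3$. When $k\le2$, we already have $2K\le K+3$. □

## C Optimality of the constants

We prove Theorem 2 by giving explicit rewards. If $d$ is symmetric and $Ld\le\rho\le Ud$, then

$$\rho(R_2,R_1)\le(U/L)\,\rho(R_1,R_2).\tag{8}$$

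A pair of rewards with very asymmetric regret thus gives a lower bound for every distance.

**Settings (a) and (b).** Take a start state with the rewards of fig. 1, and an absorbing state with reward zero. For (a), every action leads to the absorbing state, and we put $\omega=0$. For (b), unanimous actions return to the start and all others are absorbed, and we put $\omega=\gamma$. In both cases $K=1+(2^{k-1}-1)/(1-\omega)$.

Multiply both rewards by $1-\omega$. Let $P$ and $Q$ be the probabilities of all ones and all zeros at the start state. Then

$$f=\frac{(1-\omega)P}{1-\omega(P+Q)},\qquad g=\frac{(1-\omega)(P-Q)}{1-\omega(P+Q)}.$$

By independence, the probabilities of any two complementary joint actions have product $PQ$. Their sum is therefore at least $2\min(P,Q)$. Summing over the $2^{k-1}-1$ non-unanimous pairs gives $1-P-Q\ge(2^k-2)\min(P,Q)$. Consequently,

$$1-\omega(P+Q)=(1-\omega)(P+Q)+(1-P-Q)\ge2K(1-\omega)\min(P,Q).$$

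It follows that $0\le f-\max(g,0)\le1/(2K)$, so $\mathrm{Reg}_0(R_1,R_2)\le1/(2K)$.

The deterministic policies have $(f,g)=(1,1)$, $(0,0)$ or $(0,-1)$. Hence $\|f-tg\|\ge\max(|1-t|,t)\ge1/2$ for all $t\ge0$. Together with (1), this gives $B_0=1/2$ and $\mathrm{Reg}_0=1/(2K)$.

Finally, $\|f\|=1$ and $\|g\|=2$. Moving from disagreement to all zeros preserves $f$ and lowers $g$ by 1. Thus $\rho(R_2,R_1)\ge1/2$, and (8) gives $U/L\ge K$.

**Setting (c): the constant in (1).** Consider the one-step game with actions $a_i\in\{\pm1\}$. Let $M=\frac1k\sum_ia_i$ and $\bar M=\mathbb EM$. Put $N=\lfloor(r-2)/4\rfloor$, and define

$$Q(y)=y^{2N+1},\qquad S(y)=\int_{-1}^y(1-x^2)^N\,dx,\qquad P(y)=\int_0^yS(x)Q'(x)\,dx.$$

Since $\deg P=4N+2\le r$, the rewards $R_1=P(M)$ and $R_2=Q(M)$ are $r$-local.

The function $\phi=P\circ Q^{-1}$ has derivative $S\circ Q^{-1}$, so it is nondecreasing and convex on $[-1,1]$. Jensen's inequality and the tangent inequalities at $Q(M)$ and $Q(\bar M)$ give

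$$0\le f-\phi(g)\le\mathbb E\big[(S(M)-S(\bar M))(Q(M)-Q(\bar M))\big].$$

Suppose first that $|M-\bar M|\le1/4$, and let $b$ be the least absolute value of a point between $M$ and $\bar M$. Since $(b+\frac14)\sqrt{1-b^2}\le\frac34$, the integrand is at most

$$(1-b^2)^N(2N+1)(b+\tfrac14)^{2N}(M-\bar M)^2\le(2N+1)(\tfrac9{16})^N(M-\bar M)^2.$$

Otherwise, the integrand is at most 4. By Hoeffding's inequality, this second case has probability at most $2e^{-k/32}$. Since $\operatorname{Var}M\le1/k$ and $\phi$ is nondecreasing,

$$\mathrm{Reg}_0\le\sup(f-\phi(g))\le\eta:=\frac{(2N+1)(9/16)^N}{k}+8e^{-k/32}.$$

The two unanimous policies have $g=\pm1$. The uniform policy has $g=0$ and $f\le\eta$. Compare the average of $f-tg$ on the first two with its value on the third. This gives

$$B_0+\eta\ge\frac{P(1)+P(-1)}2=\int_0^1(1-x^{2N+1})(1-x^2)^N\,dx\ge\int_0^1(1-x)^{N+1}dx=\frac1{N+2}.$$

Any $K\ge1$ satisfying $B_0\le K\,\mathrm{Reg}_0$ must therefore be at least $1/(2(N+2)\eta)$. Since $(r-5)/4\le N\le r\le k$, this is at least $\kappa2^{\kappa r}k$ for an absolute $\kappa>0$.

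For $d_\Pi$, a pair $R,-R$ forces $U\ge1/2$. Hence $B_0\le n_\Pi(R_1)d_\Pi\le2(U/L)\mathrm{Reg}_0$. The same lower bound thus holds for its distortion, after reducing $\kappa$.

**Setting (c): arbitrary symmetric functions.** Now label the actions $0,1$, and again let $M$ be their mean. Put

$$\delta=\lfloor k^{1-1/r}\rfloor/k\in[\tfrac12k^{-1/r},k^{-1/r}],\qquad\psi(y)=y^r-\delta^{r-1}y.$$

Take the $r$-local rewards $R_1=\psi(M)$ and $R_2=M$. Since $\operatorname{Var}M\le1/(4k)$ and $0\le\psi''\le r^2$, we have $0\le f-\psi(g)\le r^2/(8k)$.

The function $\psi$ takes values in $[-\delta^r,0]$ on $[0,\delta]$ and increases on $[\delta,1]$. Thus $\mathrm{Reg}_0\le(1+r^2/8)/k$. Also $\|f\|\ge1-\delta^{r-1}\ge1-2^{-1/2}>1/4$, so $\rho(R_1,R_2)\le2r^2/k$.

Deterministic policies with $M=\delta$ and with $M=0$ both have $f=0$. Hence $\rho(R_2,R_1)\ge\delta$, and (8) gives $U/L\ge k^{1-1/r}/(4r^2)$. This completes the proof of Theorem 2. □

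## D Recovering Earlier Bounds

*Proof of Corollary 1.* Let $c,n,m,s,K_n$ be as in [3, Theorem 1]. Since $m$ dominates a multiple of a norm on a finite-dimensional space, some $K_\infty$ satisfies $\|s(R_1)-s(R_2)\|_\infty\le K_\infty d(R_1,R_2)$.

Take $t=n(c(R_1))/n(c(R_2))$ in the definition of $B_0$. Canonicalization changes returns only by constants, and $n_\Pi(R)\le2\|R\|_\infty/(1-\gamma)$. Therefore

$$B_0\le n(c(R_1))\,n_\Pi(s(R_1)-s(R_2))\le\frac{2K_nK_\infty}{1-\gamma}\,n(R_1)\,d(R_1,R_2).$$

The right side is the bound of [3], with the constant $K_d$ produced by their proof.

For the second claim, the factorized class contains all deterministic stationary policies. It therefore has the same $n_\Pi$ and $B_0$ as the full class. For the full class, (1) with $k=1$ gives $\mathrm{Reg}_0=B_0$. Applying (1) to the factorized class shows that its normalized regret lies between $1/K$ and 1 times that of the full class. The constants $L,U$ thus become $L/K,U$. □
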